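\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\F}{\mathsf{F}}

\begin{document}

\title[Poincar\'e constants of local jump processes]{The Poincar\'e constant of a local jump process can be exponential in its relaxation time, even in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider pure jump Markov processes whose moves have bounded rates and overlap a bounded number of other moves, such as Galves--L\"ocherbach neural networks with bounded degree and intensity. Their semigroup satisfies a Poincar\'e inequality whose constant is exponential in time and independent of the size of the system. The Poincar\'e constant of an invariant measure is therefore at most exponential in the relaxation time. Our main result is that exponential growth occurs even in dimension one. On rings of arbitrarily large length $n$ we construct nearest neighbour systems, with a fixed finite alphabet and degenerate, site dependent rules, that mix in time $O(\log n)$ and have Poincar\'e constant at least $cn\log n$. For the Galves--L\"ocherbach model itself we show that exponential growth occurs on trees.
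\end{abstract}

\maketitle

\section{Introduction}

This paper determines how the constants in the Poincar\'e inequalities
\begin{equation}\label{eq:PI}
\Var_{P_t}(f)(x)\leq C(t)\,P_t\Gamma(f,f)(x),\qquad \Var_\pi(f)\leq C_P\,\pi(\Gamma(f,f))
\end{equation}
can grow for a large irreversible system with local jumps, if they are not allowed to depend on its size. Here $P_t$ is the semigroup and $\pi$ an invariant measure. The remaining notation is given in subsection \ref{sub:results}.

The question comes from the work of Hodara and Papageorgiou \cite{HP} on a network of $N$ spiking neurons. For large $t$, and $x$ in the support of $\pi$, they obtain
\begin{equation}\label{eq:HP}
\Var_{P_t}(f)(x)\leq \gamma(t)P_t\Gamma(f,f)(x)+2\int_0^tP_s\Gamma(f,f)(x)\,ds,
\end{equation}
where $\gamma$ is a cubic polynomial whose coefficients depend on $N$. A polynomial that did not depend on $N$ would bound $C_P$ by a power of the relaxation time, uniformly in the size of the network.

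We first show that for local interactions the dependence on $N$ can be removed, with $C(t)$ exponential in $t$. We then show that the exponential is needed for neurons on a tree. Finally we prove our main result: for general local jumps it is needed even on a ring, where information reaches only $O(t)$ sites in time $t$.

\subsection{the neuroscience framework}
In the model of Galves and L\"ocherbach \cite{GL}, a neuron spikes at a rate determined by its membrane potential. The spike resets that potential and raises the potentials of the neurons to which it projects. In general no single move undoes a spike, so the process is irreversible, and its invariant measure is not explicit.

An irreversible network can carry a signal forward at constant speed and then discard it. If many units carry the same signal in step, their average position is an almost noiseless clock. The carr\'e du champ measures noise, so it barely detects the motion of such a clock. This is the mechanism behind our main example. The difficulty in dimension one is to put exponentially many units in step.

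\subsection{the model}
Let the state space be a finite product $D=\prod_{v\in V}E_v$ of measurable spaces. For $i=1,\dots,N$ we are given a nonempty set $V_i\subset V$, a measurable map $\Delta_i:D\to D$ and a measurable rate $\phi_i:D\to[0,M]$. The map $\Delta_i$ changes only the coordinates in $V_i$. Their new values, and the rate $\phi_i$, depend only on the coordinates in $V_i$. The generator is
\begin{equation}\label{eq:gen}
\Ge f(x)=\sum_{i=1}^N\phi_i(x)\,[f(\Delta_i(x))-f(x)].
\end{equation}
We write $i\sim j$ if $V_i\cap V_j\neq\emptyset$, and assume that
\begin{equation}\label{eq:d}
\#\{j:j\sim i\}\leq d\quad\text{for every } i.
\end{equation}
We call this a \emph{local jump process with parameters $(d,M)$}. We assume neither reversibility nor a lower bound on the rates.

In the \emph{neural network} of \cite{HP}, $D=[0,m]^N$ and $\phi_i(x)=\phi(x^i)$. The map $\Delta_i$ sets $x^i$ to $0$, and for $j\neq i$ it adds the weight $W_{i\to j}\geq0$ to $x^j$ provided $x^j+W_{i\to j}\leq m$. Suppose that $\phi\leq M$ on $[0,m]$, and that every neuron has at most $k$ incoming and $k$ outgoing nonzero weights. Then the network is a local jump process with $d=(k+1)^2$, whatever the size of the weights.

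\subsection{Poincar\'e inequalities}\label{sub:results}
Test functions are bounded and measurable. We write $\nu(f)=\int f\,d\nu$, $\Var_{P_t}(f)=P_tf^2-(P_tf)^2$, and
\[
\Gamma(f,g)=\tfrac12\big(\Ge(fg)-f\Ge g-g\Ge f\big),\qquad
\Gamma(f,f)(x)=\frac12\sum_{i=1}^N\phi_i(x)[f(\Delta_i(x))-f(x)]^2.
\]
For an invariant probability measure $\pi$, the \emph{Poincar\'e constant} $C_P$ is the best constant in the second inequality of \eqref{eq:PI}. The \emph{relaxation time} is
\[
\trel=\inf\{t\geq0:\Var_\pi(P_tf)\leq e^{-2}\Var_\pi(f)\text{ for all }f\}.
\]
The two are equal for reversible processes. On a finite state space, $C_P$ is the relaxation time of the additive reversibilization $(\Ge+\Ge^*)/2$, so a gap between them measures the acceleration due to irreversibility. The known general comparison is
\begin{equation}\label{eq:sqrt}
\trel\leq C_P\leq 6MN\,\trel^2 .
\end{equation}
See Chatterjee \cite[Theorem 1.3]{Ch} and Eberle and L\"orler \cite[Section 2.1]{EL}, and \cite{CLP} for the related square root bound on lifted chains. The factor $N$ makes the upper bound uninformative for large systems that relax quickly. The inequalities for neural networks in \cite{HP}, and the modified log-Sobolev inequality of \cite{Pa}, also have constants that depend on $N$. Our first statement does not.

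\begin{theorem}\label{thm:upper}
Consider a local jump process with parameters $(d,M)$, and let $K=2dM$. For every $t\geq0$ and every initial configuration $x$,
\[
\frac{1-e^{-2Kt}}{K}\,\Gamma(P_tf,P_tf)(x)\leq\Var_{P_t}(f)(x)\leq\frac{e^{2Kt}-1}{K}\,P_t\Gamma(f,f)(x).
\]
\end{theorem}

\begin{cor}\label{cor:upper}
Under the same assumptions, every invariant probability measure satisfies
\[
\trel\leq C_P\leq\frac2K\big(e^{2K\trel}-1\big).
\]
\end{cor}

Thus a family of systems with fixed $(d,M)$ has bounded relaxation times if and only if it has bounded Poincar\'e constants. This is the elementary part of the paper. It follows from the Bakry--\'Emery method \cite{BGL} once two familiar facts are combined: curvature is bounded below in terms of the total jump rate \cite{LY}, and commuting moves contribute nonnegative curvature \cite{AL,KKRT}. For reversible particle systems, a similar splitting of the pairs of moves is used in \cite{BCDP}.

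The next result shows that no polynomial $\gamma$ in \eqref{eq:HP} works for all $N$, even when the degree, the weights and the intensity are fixed.

\begin{theorem}\label{thm:tree}
There are an integer $b$ and constants $c,C>0$ with the following property. For an integer $T\geq1$, consider the neural network on the $b$-ary tree of depth $T+1$ with $m=1$ and $\phi(x)=1+x$, in which each neuron sends weight $1$ to its children and no other weights are present. Then $\trel\leq CT$ and $C_P\geq ce^T$. Moreover, for some $f$ and some $x$ in the support of $\pi$,
\[
\Var_{P_T}(f)(x)\geq ce^{T}\,\|\Gamma(f,f)\|_\infty>0 .
\]
\end{theorem}

The proof uses the exponential growth of the tree, in the manner of the Kesten--Stigum bound \cite{KS,BKMP}. On a lattice of dimension $k$, a perturbation reaches only $O(t^k)$ sites by time $t$. One might expect this volume to replace $N$ in \eqref{eq:sqrt}, which would give $C_P=O(\trel^{k+2})$. Our main theorem shows that no such bound holds.

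\begin{theorem}\label{thm:ring}
There are a finite set $E$ and a constant $\eta>0$ with the following property. For every sufficiently large integer $T$, and $n=2T\lceil e^{\eta T}\rceil$, there is a local jump process on $E^{\Z/n\Z}$ with parameters $(9,3)$, each move of which involves one site or two adjacent sites, such that:
\begin{itemize}
\item there is a unique invariant measure $\pi$, and $\|P_{5T}(x,\cdot)-\pi\|_{TV}\leq1/36$ for every $x$;
\item $\trel\leq5T$ and $C_P\geq nT/3200$.
\end{itemize}
\end{theorem}

This system mixes in time $O(\log n)$, while its reversibilization needs time at least $cn\log n$. It attains the upper bound in \eqref{eq:sqrt} up to a factor $O(\log n)$. Taking $T=\lfloor t/5\rfloor$ and using Corollary \ref{cor:upper}, we obtain the order of the worst case.

\begin{cor}\label{cor:ring}
Let $\mathcal C(t)$ be the supremum of $C_P$ over all nearest neighbour local jump processes on rings with alphabet $E$ and parameters $(9,3)$, and all their invariant measures with $\trel\leq t$. There is $c>0$ such that, for all large $t$,
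\[
e^{ct}\leq\mathcal C(t)\leq e^{108t}.
\]
\end{cor}

The system in Theorem \ref{thm:ring} is not a Galves--L\"ocherbach network. Its rule depends on the site, through finitely many site types, and many local transitions have rate zero. We do not know whether the same separation can occur on a lattice for neural networks with fixed parameters, or for systems whose single site rates are all bounded below. We also do not identify the best constant in the exponent.

Theorem \ref{thm:upper} and its corollary are proved in section \ref{sec:upper}, Theorem \ref{thm:tree} in section \ref{sec:tree}, and Theorem \ref{thm:ring} in section \ref{sec:ring}.

\section{proof of the Poincar\'e inequalities for local jump processes}\label{sec:upper}

\subsection{Technical results}
Let $\Gamma_2(f)=\frac12\Ge\Gamma(f,f)-\Gamma(f,\Ge f)$.

\begin{Lemma}\label{lem:curv}
Under \eqref{eq:gen}--\eqref{eq:d} we have $\Gamma_2(f)\geq-2dM\,\Gamma(f,f)$.
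\end{Lemma}

\begin{proof}
We first make the rates constant. For $a=(i,z)$ with $z\in(0,M]$, let $\Delta_a(x)=\Delta_i(x)$ if $z\leq\phi_i(x)$, and $\Delta_a(x)=x$ otherwise. Integration in $a$ means summation in $i$ and Lebesgue integration in $z$. Write $(i,z)\sim(j,z')$ when $i\sim j$. If $a\not\sim b$, then $\Delta_a$ and $\Delta_b$ commute. Fix $x$ and put
\[
u_a=f(\Delta_ax)-f(x),\qquad u_{ab}=f(\Delta_b\Delta_ax)-f(\Delta_ax).
\]
Then $\Ge f(x)=\int u_a\,da$ and $\Gamma(f,f)(x)=\frac12\int u_a^2\,da$, and so
\begin{align*}
4\Gamma_2(f)(x)&=\iint\big[u_{ab}^2-u_b^2-2u_a(u_{ab}-u_b)\big]\,da\,db\\
&=\iint\big[(u_{ab}-u_a)^2-(u_a-u_b)^2\big]\,da\,db .
\end{align*}
On $\{a\not\sim b\}$ the quantity $w_{ab}=u_{ab}-u_b$ is symmetric in $a$ and $b$. There the integrand equals $w_{ab}^2+2w_{ab}(u_b-u_a)$, whose second term is antisymmetric and integrates to zero. Therefore
\[
4\Gamma_2(f)(x)\geq-\iint_{a\sim b}(u_a-u_b)^2\,da\,db\geq-4dM\int u_a^2\,da=-8dM\,\Gamma(f,f)(x).\qedhere
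\]
\end{proof}

The following standard fact will bound the relaxation time in both examples.

\begin{Lemma}\label{lem:tv}
If $\|P_t(x,\cdot)-\pi\|_{TV}\leq1/36$ for $\pi$-almost every $x$, then $\trel\leq t$.
\end{Lemma}

\begin{proof}
The operator $f\mapsto P_tf-\pi(f)$ has norm at most $2$ on $L^1(\pi)$ and at most $1/18$ on $L^\infty(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $1/3<e^{-1}$.
\end{proof}

\subsection{proof of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}
Fix $t$ and $x$, and set
\[
G(s)=e^{2Ks}P_s\Gamma(P_{t-s}f,P_{t-s}f)(x),\qquad 0\leq s\leq t.
\]
With $h=P_{t-s}f$, Lemma \ref{lem:curv} gives $G'(s)=2e^{2Ks}P_s(\Gamma_2(h)+K\Gamma(h,h))(x)\geq0$. Also
\[
\Var_{P_t}(f)(x)=\int_0^t\frac{d}{ds}P_s\big((P_{t-s}f)^2\big)(x)\,ds=2\int_0^te^{-2Ks}G(s)\,ds .
\]
The bounds $G(0)\leq G(s)\leq G(t)$ prove the theorem.

The inequality $\trel\leq C_P$ follows from $\frac{d}{dt}\Var_\pi(P_tf)=-2\pi(\Gamma(P_tf,P_tf))$. If $t=\trel$ is finite, then
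\[
(1-e^{-2})\Var_\pi(f)\leq\Var_\pi(f)-\Var_\pi(P_tf)=\pi(\Var_{P_t}(f))\leq\frac{e^{2Kt}-1}{K}\,\pi(\Gamma(f,f)),
\]
which proves the corollary. \qed

For comparison, the upper bound in \eqref{eq:sqrt} follows from $(\Ge f)^2\leq2MN\,\Gamma(f,f)$ and the estimate $(1-e^{-1})\|f\|_2\leq\|f-P_{\trel}f\|_2\leq\trel\|\Ge f\|_2$ for centred $f$.

\section{proof of the lower bound for neurons on a tree}\label{sec:tree}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Let $\lambda=e^{-6}/2$ and $b=\lceil e/\lambda^2\rceil$. Once every neuron has spiked, all potentials stay in $\{0,1\}$, so we work on that state space. A spike sets a neuron to $0$ and its children to $1$. Give each neuron two Poisson clocks of rate one. A \emph{spontaneous} ring always causes a spike. An \emph{evoked} ring causes a spike if the potential is $1$.

Copies driven by the same clocks preserve the coordinatewise order. The only case to check is an evoked ring at a neuron which is $0$ in the lower copy and $1$ in the upper one. After it, that neuron is $0$ in both copies and its children are $1$ in the upper copy.

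Two copies agree at the root from its first spontaneous ring onwards. Once they agree permanently at a neuron, they do so at each child from that child's next spontaneous ring. Summing over the leaves and applying Chernoff's bound to a sum of $T+2$ exponential variables, we see that the copies differ at time $t$ with probability at most $b^{T+1}2^{T+2}e^{-t/2}$. Hence $\pi$ is unique, and $\trel\leq CT$ by Lemma \ref{lem:tv}.

Let $f$ be the sum of the potentials of the leaves. Then $0<\|\Gamma(f,f)\|_\infty\leq(1+b)b^{T+1}$. Let $v_0$ be the root and $v_1$ one of its children, and take $x$ with $x^{v_0}=x^{v_1}=0$. Such configurations have $\pi$-probability at least $1/2$. Indeed, under $\pi$ the root is always $0$, and $v_1$ is $0$ if its last spontaneous ring came after that of the root.

Run two copies from $x\leq\Delta_{v_0}(x)$. They differ at $v_1$. Let $v_1,\dots,v_{T+1}$ be a path to a leaf. Suppose that for each $k=1,\dots,T$ the six clocks of $v_{k-1},v_k,v_{k+1}$ produce exactly two rings in $(k-1,k)$: a spontaneous ring of $v_{k+1}$, followed by an evoked ring of $v_k$. This event has probability $\lambda^T$. On it, by induction, the copies differ at $v_{k+1}$ at time $k$. There are $b^T$ such paths, so monotonicity gives
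\[
P_Tf(\Delta_{v_0}(x))-P_Tf(x)\geq(b\lambda)^T .
\]
By the first inequality of Theorem \ref{thm:upper}, with constants depending only on $b$,
\[
\Var_{P_T}(f)(x)\geq c'(b\lambda)^{2T}\geq c''(b\lambda^2)^T\|\Gamma(f,f)\|_\infty\geq c''e^T\|\Gamma(f,f)\|_\infty .
\]
Since $\Var_\pi(f)\geq\pi(\Var_{P_T}(f))$, we also obtain $C_P\geq c''e^T/2$.
\end{proof}

\section{proof of the lower bound in dimension one}\label{sec:ring}

The system has two layers. The first attempts a long computation and is erased so often that it forgets its past in time $O(\log n)$. Very rarely the computation succeeds on the whole ring. We show that, in that event, the times of its steps form a log-concave random surface over a \emph{two dimensional} graph. As a result, all sites finish within time $O(\log n)$ of one another. On finishing they light $n/T$ fuses of length $T$ in the second layer. The test function is a function of the burnt fraction of the fuses.

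The observation that conditioning a one dimensional system on a rare history can suppress its large scale fluctuations is known in physics; see \cite{JTS}. Running a synchronous automaton on asynchronous clocks, by making sites wait for their neighbours, goes back to \cite{Na}.

\subsection{the process}
Fix the constants
\[
C_0=600,\qquad C_1=48C_0+1,\qquad \eta=\frac1{2000\,C_1},
\]
and for a large integer $T$ put
\[
L=T\lceil e^{\eta T}\rceil,\qquad n=2L,\qquad R=4L-3 .
\]

To count to $R$ with a fixed alphabet we use the solution of the firing squad problem \cite{Wa,Ba}, which states the following. There are a finite set $\Sigma$ containing distinct symbols $\mathsf G,\mathsf Q,\F$, a border symbol $*$, and a rule $g$, none of which depends on $L$. Define $q^k=(q^k_0,\dots,q^k_{L-1})\in\Sigma^L$ by
\[
q^0=(\mathsf G,\mathsf Q,\dots,\mathsf Q),\qquad q^{k+1}_i=g(q^k_{i-1},q^k_i,q^k_{i+1}),
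\]
with $*$ in place of the missing neighbour at each end. Then $q^k$ contains no $\F$ for $k<2L-2$, and $q^{2L-2}=(\F,\dots,\F)$.

We call the sites $j\in\Z/n\Z$ \emph{cells}. \emph{Gate} $j$ lies between cells $j-1$ and $j$. Each cell has a \emph{flag} $y_j\in\{0,1,2\}$ and a \emph{register}. The register is either empty or holds a message, marked \emph{raw} or \emph{ripe}. An \emph{even} message is an element of $\Sigma$, which may be tagged as \emph{initial}. An \emph{odd} message is an element of $\Sigma^2$. This defines the alphabet $E$. There are four kinds of moves, driven by independent Poisson clocks.

\begin{itemize}
\item \emph{Erasure}, at each cell, at rate $3$. The register is emptied.
\item \emph{Ripening}, at each cell, at rate $1$. A raw message becomes ripe, and a ripe message is deleted.
\item \emph{Start}, at each even gate $2i$, at rate $1$. Both adjacent registers are overwritten with the raw initial message $q^0_i$.
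\item \emph{Gate move}, at each gate $j$, at rate $1$. It \emph{succeeds} if both adjacent registers hold ripe messages of parity opposite to $j$, and both or neither of these are initial. If it fails, both registers are emptied.
\end{itemize}

A successful gate move computes a \emph{result}. An odd gate that reads $a$ on its left and $b$ on its right computes $(a,b)$. An even gate $2i$ that reads $(a,b)$ on its left and $(b',c)$ on its right computes $g(a,b,c)$, with $a$ replaced by $*$ if $i=0$ and $c$ replaced by $*$ if $i=L-1$. The result is written, raw and untagged, in both registers. The one exception is the result $(\F,\F)$, after which both registers are emptied.

Only gate moves change the flags. The result $\F$ sets both adjacent flags to $0$, and the result $(\F,\F)$ sets both to $1$. Every other move of gate $j$, successful or not, applies the following \emph{fuse rule}:
\begin{itemize}
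\item if $y_{j-1}=0$ or $y_j=0$, both become $0$;
\item otherwise, if $T\nmid j$, then $y_j$ becomes $\max(y_{j-1},y_j)$;
\item otherwise $T\mid j$; then both flags become $0$ if $y_{j-1}=2$, and $y_j$ becomes $2$ if $y_{j-1}=1$.
\end{itemize}
Thus each \emph{block} $\{kT,\dots,kT+T-1\}$ is a fuse that burns from $1$ to $2$, from left to right. When it has burnt out it creates zeros, which spread.

This is a local jump process with parameters $(9,3)$. Note that the registers evolve without reference to the flags.

\subsection{Technical results}
We begin with the speed of convergence. Let $\A$ be the set of configurations in which no flag is $0$.

\begin{Lemma}\label{lem:mix}
Clocks indexed by $\R$ determine a unique stationary process $(X_t)_{t\in\R}$, whose marginal $\pi$ is the unique invariant measure. For large $T$ we have $\pi(\A)\leq1/36$, and $\|P_{5T}(x,\cdot)-\pi\|_{TV}\leq1/36$ for every $x$.
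\end{Lemma}

\begin{proof}
Consider a period in which the result $(\F,\F)$ does not occur. During it a zero flag stays zero, and a flag in $\{0,2\}$ stays in $\{0,2\}$. Suppose that the gate clocks $kT,kT+1,\dots,kT+2T-1$ ring in this order, possibly with other rings in between. The first $T$ of these rings put the flags of block $k$ in $\{0,2\}$. The next one creates zeros, and the remaining ones spread them. So all flags of block $k+1$ end at $0$.

It follows that a fixed finite sequence of rings, beginning with all the erasures, sends every configuration to the one with empty registers and zero flags. Almost surely this sequence occurs without interruption at arbitrarily early and arbitrarily late times. This proves the first assertion.

Start a copy $X'$ from $x$ at time $0$, with the same clocks, and let $\mathcal D_t$ be the set of cells whose registers differ in $X_t$ and $X'_t$. Erasure removes each cell of $\mathcal D_t$ at rate $3$. Ripenings and starts add no cell. A gate move adds at most one, and only if it is adjacent to $\mathcal D_t$. Hence $\E|\mathcal D_t|\leq ne^{-t}$.

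By Lemma \ref{lem:rows} below, which uses only the first assertion, the result $(\F,\F)$ can occur in $X$ only if the last $R$ rings of the erasure and ripening clocks of the cell to the right of the gate were all ripenings. The expected number of such results in $[T,5T]$ is therefore at most $4TL\,4^{-R}$.

Finally, a prescribed ordered sequence of $2T$ gate rings fails to occur in $[T,5T]$ with probability at most $(2/e)^{2T}$, by Chernoff's bound. Outside an event of probability at most
\[
ne^{-T}+4TL\,4^{-R}+n(2/e)^{2T},
\]
the two copies have the same registers from time $T$ on, and all their flags are $0$ at time $5T$. This bound tends to $0$ as $T\to\infty$.
\end{proof}

From now on we work with the stationary process. A \emph{step} is a start or a successful gate move. The two messages read by a successful move of gate $j$ were written, by parity, in steps at gates $j-1$ and $j+1$. We call these steps its \emph{parents}.

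\begin{Lemma}\label{lem:rows}
Every step has a \emph{row} $r\in\{0,\dots,R\}$, of the same parity as its gate, with the following properties.
\begin{enumerate}
\item The steps of row $0$ are the starts. Both parents of a step of row $r\geq1$ have row $r-1$.
\item The two parents of a step of row $r\geq2$ at gate $j$ have the same parent at gate $j$.
\item The result is $\F$ exactly in row $R-1$, and $(\F,\F)$ exactly in row $R$.
\item A step of row $r\geq1$ is immediately preceded, in each adjacent cell, by a period with $r$ ripenings and no erasure, during which the register is never empty.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $v$ be a successful move of gate $j$, with parents $v_\pm$ at gates $j\pm1$. Either both parents are starts or neither is. In the second case let $u_\pm$ be the parent of $v_\pm$ at gate $j$. Between $u_+$ and $v$, the register of cell $j$ holds first the message of $u_+$ and then that of $v_+$. Any ring of a clock at gate $j$ overwrites or empties this register. So $u_+$ is the last ring at gate $j$ before $v$. The same holds for $u_-$, and hence $u_-=u_+$.

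Now use chronological induction from a time at which all registers are empty. The two parents of a step have equal rows, because they are both starts or have a parent in common. This defines the rows and proves (1) and (2). The same induction shows that a step of row $2k$ at gate $2i$ produces $q^k_i$, and that a step of row $2k+1$ at gate $2i+1$ produces $(q^k_i,q^k_{i+1})$, with indices modulo $L$. Since $R-1=2(2L-2)$, this gives (3). Steps of row $R$ leave no message, so there are no higher rows. For (4), follow the ancestors that alternate between the two gates of the cell.
\end{proof}

We next describe the successful computations. Consider the cylinder graph with vertex set
\[
\mathcal V=\{(j,r):j\in\Z/n\Z,\ 0\leq r\leq R,\ j\equiv r \bmod 2\}
\]
and edges from $(j,r)$ to $(j\pm1,r+1)$. The $n$ edges between rows $r$ and $r+1$ form \emph{layer} $r$. Each edge belongs to the cell between its two gates. For $\tau\in\R^{\mathcal V}$, let $t_e$ be the value of $\tau$ at the upper end of the edge $e$ minus its value at the lower end. Put
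\begin{align*}
\alpha_j&=\tau(j,0),&\beta_j&=\max_\pm\tau(j\pm1,R),&\lambda_j&=2&&\text{for $j$ even},\\
\alpha_j&=\min_\pm\tau(j\pm1,0),&\beta_j&=\tau(j,R),&\lambda_j&=1&&\text{for $j$ odd},
\end{align*}
and
\[
\beta^*=\max_j\beta_j,\qquad \sigma=\max_j\beta_j-\min_j\beta_j .
\]
Thus $\sigma$ is the oscillation of $\tau$ on the top row. We call $\tau$ a \emph{complete computation} if, for every $(j,r)\in\mathcal V$, a step of row $r$ occurs at gate $j$ at time $\tau(j,r)$, and for $r\geq1$ its parents occur at the times $\tau(j\pm1,r-1)$.

\begin{Lemma}\label{lem:entry}
Just before any step of row $R$, the process is outside $\A$. Every time at which it enters $\A$ is the final time $\beta^*$ of exactly one complete computation.
\end{Lemma}

\begin{proof}
A flag can leave $0$ only through a step of row $R$ at the odd gate of its cell. Both flags adjacent to such a step were set to $0$ by its parents, and are still $0$ just before it. This proves the first claim.

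Suppose that the process enters $\A$ at time $u$. For odd $j$, let $v_j$ be the last step of row $R$ at gate $j$ up to time $u$. One of these steps occurs at time $u$. Let $j$ be even, and let $w$ be the parent of $v_{j-1}$ at gate $j$. Gate $j$ does not ring between $w$ and $v_{j-1}$. A step of row $R-1$ at gate $j$ between $v_{j-1}$ and $u$ would leave $y_{j-1}=0$ at time $u$. So $w$ is the last step of row $R-1$ at gate $j$ before $u$. The same argument applies to $v_{j+1}$, which therefore also has $w$ as a parent.

This gives the top two rows of a complete computation. Lemma \ref{lem:rows}(2) supplies the lower rows one after another. A step has at most one parent and one child at each neighbouring gate. Since the cylinder is connected, a complete computation is determined by any one of its steps, and uniqueness follows.
\end{proof}

By the rules of the moves, $\tau$ is a complete computation if and only if:
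\begin{enumerate}
\item[(i)] $t_e>0$ for every edge $e$;
\item[(ii)] the start clock (if $r=0$) or the gate clock (if $r\geq1$) of gate $j$ rings at each time $\tau(j,r)$, and the clocks of gate $j$ have no other rings in $[\alpha_j,\beta_j]$;
\item[(iii)] during the time interval of each edge, its cell has exactly one ripening and no erasure.
\end{enumerate}
The intervals of the edges belonging to one cell are disjoint, and the clocks of gate $j$ have total rate $\lambda_j$. The multivariate Mecke equation \cite[Theorem 4.4]{LP} therefore gives, for every measurable $\Phi\geq0$ depending on $\tau$ and on the clocks,
\begin{equation}\label{eq:mecke}
\E\sum_{\tau\text{ complete}}\Phi(\tau)=\int_{\R^{\mathcal V}}\rho(\tau)\,\E^\tau[\Phi(\tau)]\,d\tau,
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho(\tau)=\prod_e (t_e)_+\,e^{-4t_e}\;\prod_j e^{-\lambda_j(\beta_j-\alpha_j)} .
\end{equation}
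Under $\Prob^\tau$ the rings listed in (ii) are added, and the clocks are conditioned on (ii) and (iii). Outside the time intervals mentioned there, the clocks remain independent Poisson processes.

The function $\rho$ is log-concave, because $\beta_j-\alpha_j$ is convex in $\tau$. It is invariant under adding a constant to $\tau$, under the rotation $j\mapsto j+2$, and under the reflection $j\mapsto-j$. Its integral $Z$ over the subspace $\{\tau(0,0)=0\}$ is positive, and finite since the cylinder is connected. Let $\mu$ be the probability measure with density $\rho/Z$ on this subspace.

We use three classical facts. First, the Pr\'ekopa--Leindler inequality \cite{Pr}: if $0<s<1$ and nonnegative measurable functions satisfy $F((1-s)x+sy)\geq F_0(x)^{1-s}F_1(y)^s$ for all $x,y$, then $\int F\geq(\int F_0)^{1-s}(\int F_1)^s$. Second, marginals of log-concave functions are log-concave \cite{Pr}. Third, a variable $Y\geq0$ with a log-concave density satisfies $\E Y^k\leq k!\,(\E Y)^k$ for all integers $k\geq1$ \cite{KPB}.

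\begin{Lemma}\label{lem:edge}
For every edge $e$ we have $\mu(e^{t_e})\leq4$.
\end{Lemma}

\begin{proof}
Let $e$ lie in layer $r$. Lower all rows above row $r$ by $s>0$. This decreases by $s$ each of the $n$ increments in layer $r$ and each $\beta_j$, and it preserves Lebesgue measure. Since $4n+\sum_j\lambda_j=11n/2$, we obtain
\[
\mu\Big(\prod_{e'\text{ in layer }r}(1-s/t_{e'})_+\Big)=e^{-11ns/2}.
\]
The product is at least $1-s\sum_{e'}1/t_{e'}$, and by symmetry all increments in a layer have the same law. Letting $s\downarrow0$ gives $\mu(1/t_e)\geq11/2$.

The function $\rho/t_e$ is log-concave and integrable on $\{\tau(0,0)=0\}$. Hence $t_e$ has a density $t\,h(t)$ on $(0,\infty)$, with $h$ log-concave and integrable. The probability density $h/\int h$ has mean $a=1/\mu(1/t_e)\leq1/2$. Therefore
\[
\mu(t_e^k)=\int_0^\infty t^{k+1}h(t)\,dt\leq a^{-1}(k+1)!\,a^{k+1}\leq(k+1)!\,2^{-k},
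\]
and $\mu(e^{t_e})\leq\sum_{k\geq0}(k+1)2^{-k}=4$.
\end{proof}

We can now show that the top row is flat. The use of the Pr\'ekopa--Leindler inequality for concentration follows \cite{BL}, and, for random surfaces whose potential is not uniformly convex, Magazinov and Peled \cite{MP}. Our potential $4t-\log t$ is asymptotically linear. To get the required tail we apply the inequality with very unequal weights.

\begin{Lemma}\label{lem:flat}
For every $H\geq\max(2,\log L)$,
\[
\mu(\sigma>2C_1H)\leq4L^3e^{-H}.
\]
In particular, $\mu(\sigma>T/100)\leq4L^{-2}$ for large $T$.
\end{Lemma}

\begin{proof}
Fix an odd $j$. For $0\leq h\leq L-1$, let $A_h$ be the average of $\tau$ over the vertices
\[
v_{h,l}=(j-h+2l,R-h),\qquad l=0,\dots,h.
\]
Then $A_0=\tau(j,R)$, while $A_{L-1}$ is the average over a whole row and does not depend on $j$. For $0\leq l\leq h\leq L-2$, give the edges joining $v_{h,l}$ to $v_{h+1,l}$ and to $v_{h+1,l+1}$ the respective weights
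\[
\theta_e=\frac{h+1-l}{(h+1)(h+2)}\qquad\text{and}\qquad\theta_e=\frac{l+1}{(h+1)(h+2)} .
\]
Give all other edges weight $0$. This is the P\'olya urn flow: the total weight leaving $v_{h,l}$ is $1/(h+1)$, and the total weight arriving at $v_{h+1,l}$ is $1/(h+2)$. Hence
\[
S:=A_0-A_{L-1}=\sum_e\theta_et_e .
\]
There are $L(L-1)$ edges of positive weight. For each $h$ the weights sum to $1$ and are at most $1/(h+2)$, so
\[
\sum_e\theta_e^2\leq\log L,\qquad\sum_e\theta_e^3\leq1 .
\]
Lemma \ref{lem:edge} gives $\mu((1+t_e)^3)\leq6\mu(e^{1+t_e})<66$. By Markov's inequality, the set
\[
\mathcal G=\Big\{\max_e\theta_e(1+t_e)\leq C_0,\quad\sum_e\theta_e^2(1+t_e)^2\leq C_0\log L\Big\}
\]
has measure at least $1-66/C_0^3-66/C_0\geq3/4$. Let $\bar S$ be a median of $S$. Inside $\{\rho>0\}$ define
\[
A=\mathcal G\cap\{S\leq\bar S\},\qquad
B=\{S\geq\bar S+C_1H\}\cap\{t_e\leq H\text{ whenever }\theta_e>0\}.
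\]
Then $\mu(A)\geq1/4$.

Take $\tau\in A$ and $\tau'\in B$, with increments $t_e$ and $t'_e$, and put $s=1/H$. By \eqref{eq:rho},
\begin{equation}\label{eq:gain}
\rho((1-s)\tau+s\tau')\geq\rho(\tau)^{1-s}\rho(\tau')^s\exp\Big(s\sum_e\psi(t'_e/t_e)\Big),
\end{equation}
where $\psi(x)=s^{-1}\log(1+s(x-1))-\log x$. We have $\psi(1)=0$ and
\[
\psi'(x)=\frac{(1-s)(x-1)}{x\,(1+s(x-1))}.
\]
So $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$, and $|\psi'(x)|\geq\frac18\min(|x-1|,1)$ for $0<x\leq1+H$. Consequently
\[
16\,\psi(x)\geq\min(w,w^2)\geq zw-z^2\qquad\text{for }0\leq w\leq\min(|x-1|,H),\quad 0\leq z\leq1 .
\]
Apply this to each edge with $\theta_e>0$, taking
\[
x=\frac{t'_e}{t_e},\qquad w=\frac{|t'_e-t_e|}{1+t_e},\qquad z=\frac{\theta_e(1+t_e)}{C_0}.
\]
These choices are admissible because $t'_e\leq H$ and $\tau\in\mathcal G$. Summing over the edges,
\[
16\sum_e\psi(t'_e/t_e)\geq\frac{|S(\tau')-S(\tau)|-\log L}{C_0}\geq\frac{(C_1-1)H}{C_0}=48H .
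\]
The exponential factor in \eqref{eq:gain} is thus at least $e^3$. The Pr\'ekopa--Leindler inequality, with $F=e^{-3}\rho$, $F_0=\rho1_A$ and $F_1=\rho1_B$, gives $\mu(A)^{1-s}\mu(B)^s\leq e^{-3}$. Hence $\mu(B)\leq4^He^{-3H}\leq e^{-H}$.

The lower tail of $S$ is treated in the same way. Since $\mu(t_e>H)\leq4e^{-H}$ for every edge,
\[
\mu(|S-\bar S|\geq C_1H)\leq\big(2+4L(L-1)\big)e^{-H}\leq4L^2e^{-H}.
\]
By rotation invariance, the same $\bar S$ serves for all $L$ odd values of $j$. A union bound proves the first assertion. For the second take $H=T/(200C_1)$, and note that $\log L\leq2\eta T=H/5$ for large $T$.
\end{proof}

\subsection{proof of Theorem \ref{thm:ring}}
Lemmas \ref{lem:mix} and \ref{lem:tv} give all the assertions except the lower bound on $C_P$. Let $p(x)$ be the fraction of the $n$ flags that equal $2$, and define
\[
f(x)=1_\A(x)\,\big(1-|4p(x)-2|\big)_+ .
\]
This function vanishes unless $1/4<p<3/4$. Since $\pi(\A)\leq1/2$, the Cauchy--Schwarz inequality gives
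\begin{equation}\label{eq:var}
\Var_\pi(f)\geq\tfrac12\pi(f^2).
\end{equation}

We express $\pi(f^2)$ and $\pi(\Gamma(f,f))$ through the excursions of $X$ in $\A$. For a complete computation $\tau$ with $X_{\beta^*}\in\A$, let $u^*$ be the first exit time from $\A$ after $\beta^*$, and put
\[
U(\tau)=\int_{\beta^*}^{u^*}f(X_u)^2\,du,\qquad Q(\tau)=\sum_{\beta^*\leq u\leq u^*}\big(f(X_u)-f(X_{u-})\big)^2 .
\]
If $X_{\beta^*}\notin\A$, put $U=Q=0$. The stationary random measures
\[
f(X_u)^2\,du\qquad\text{and}\qquad\sum_u\big(f(X_u)-f(X_{u-})\big)^2\delta_u
\]
have intensities $\pi(f^2)$ and $2\pi(\Gamma(f,f))$. They are carried by the closed excursion intervals. By stationarity, moving the mass of each excursion to its left endpoint does not change the intensities. Apply Lemma \ref{lem:entry}, and then \eqref{eq:mecke} to $U1_{\{0\leq\beta^*\leq1\}}$ and $Q1_{\{0\leq\beta^*\leq1\}}$. Integrating out the translation in time, we obtain
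\begin{equation}\label{eq:palm}
\pi(f^2)=Z\,\hat\E[U],\qquad2\pi(\Gamma(f,f))=Z\,\hat\E[Q].
\end{equation}
Under $\hat\Prob$ we sample $\tau$ from $\mu$, translate it so that $\beta^*=0$, and sample the clocks from $\Prob^\tau$. The very small factor $Z$ will cancel.

We now follow the fuses under $\hat\Prob$. For block $k$, put $\zeta_0=-\infty$. For $1\leq i\leq T$, let $\zeta_i$ be the first ring of gate clock $kT+i-1$ after the time $\max(\zeta_{i-1},\beta_{kT+i-1})$. Given $\tau$, the waiting times $\xi_1,\dots,\xi_T$ in this construction are independent exponential variables of mean $1$. Since $-\sigma\leq\beta_j\leq0$ for all $j$,
\begin{equation}\label{eq:zeta}
\xi_1+\dots+\xi_i-\sigma\leq\zeta_i\leq\xi_1+\dots+\xi_i .
\end{equation}
Let $\Omega$ be the event that:
\begin{enumerate}
\item[(a)] $\sigma\leq T/100$;
\item[(b)] every cell has fewer than $R-1$ ripenings between the step of row $R$ of $\tau$ adjacent to it and time $T$;
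\item[(c)] $|\xi_1+\dots+\xi_i-i|\leq T/100$ for every block and every $i\leq T$.
\end{enumerate}
By Lemma \ref{lem:flat}, (a) fails with probability at most $4L^{-2}$. Given (a), each count in (b) is Poisson with mean at most $2T$, so (b) fails with probability at most $ne^{2T}2^{1-R}$. By Chernoff's bound, (c) fails with probability at most $2ne^{-T/40000}$, which is at most $4/L$ for large $T$ by the choice of $\eta$. Therefore, for large $T$,
\begin{equation}\label{eq:omega}
\hat\Prob(\Omega^c)\leq\frac6L=\frac{12}n .
\end{equation}

Suppose that $\Omega$ holds. The top row of $\tau$ empties every register. So by (b) and Lemma \ref{lem:rows}(4), gate $j$ has no step of row $R-1$ or $R$ in $(\beta_j,T]$, and all its gate moves in that period apply the fuse rule. Moreover, gate $j$ does not ring between its last step in $\tau$ and the time $\beta_j$, and by time $\beta_j$ the top row of $\tau$ has set both its adjacent flags. By (a), (c) and \eqref{eq:zeta}, we have $|\zeta_i-i|\leq T/50$. In particular $\zeta_T>0.9\,T$ in every block.

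Induction over the rings now shows that, up to time $0.9\,T$, the flag of cell $kT+i-1$ equals $1$ from its step of row $R$ until $\zeta_i$, and equals $2$ from then on. Hence, for $T\geq100$,
\[
X_u\in\A\quad\text{and}\quad|p(X_u)-u/T|\leq0.03\qquad\text{for }0\leq u\leq0.9\,T .
\]
In particular $f(X_u)\geq1/2$ for $0.45\,T\leq u\leq0.55\,T$. So $U\geq T/40$ on $\Omega$, and
\begin{equation}\label{eq:U}
\hat\E[U]\geq T/80 .
\end{equation}

It remains to bound $Q$. Whether or not $\Omega$ holds, Lemma \ref{lem:entry} shows that no step of row $R$ occurs in $(\beta^*,u^*)$. In that period flags can therefore only change from $1$ to $2$, one at a time. There are at most $n$ such changes, and each alters $f$ by at most $4/n$. Together they contribute at most $16/n$ to $Q$.

The entrance and the exit each contribute at most $1$, and on $\Omega$ they contribute nothing. Indeed, on $\Omega$ we have $p(X_0)\leq0.03$ and $p(X_{0.9T})\geq0.87$, and $p$ does not decrease during the excursion. By \eqref{eq:omega},
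\begin{equation}\label{eq:Q}
\hat\E[Q]\leq\frac{16}n+2\,\hat\Prob(\Omega^c)\leq\frac{40}n .
\end{equation}
Combining \eqref{eq:var}, \eqref{eq:palm}, \eqref{eq:U} and \eqref{eq:Q}, we conclude that
\[
C_P\geq\frac{\Var_\pi(f)}{\pi(\Gamma(f,f))}\geq\frac{\hat\E[U]}{\hat\E[Q]}\geq\frac{nT}{3200}.
\]
This proves the theorem. \qed

\end{document}
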